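\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}

\newcommand{\mat}[1]{\bm{#1}}
\newcommand{\vect}[1]{\bm{#1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{On the Tracy-Widom law for Gaussian sketches: a simpler proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian sketch preserves the geometry of a dataset when both extreme eigenvalues of a Wishart matrix are close to one. Ahfock, Astle and Richardson approximated the probability of this event by the Tracy-Widom law, using limit theorems of Geman, Silverstein and Ma. We give a proof that uses none of these theorems. The smallest eigenvalue is eliminated by reversing signs in the Cholesky factor and applying the triangle inequality. The largest eigenvalue is treated with one scalar determinant and one contour integral. For a dataset with $d$ columns the approximation error is $O(d^{-2/3})$, uniformly in the distortion factor, whether $d$ is even or odd.
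\end{abstract}

\section{Introduction}
Sketching replaces a tall $n\times d$ dataset $\mat A$ by the smaller matrix $\mat S\mat A$, where $\mat S$ is a random $k\times n$ matrix \citep{woodruff}. Many guarantees for sketching algorithms hold on the event that $\mat S$ changes all squared lengths in the column space of $\mat A$ by a factor between $1-\epsilon$ and $1+\epsilon$. The main theorem of \citet[Theorem 1]{ahfock} states that, for Gaussian $\mat S$ and $d/k\to\alpha\in(0,1]$, the probability of this event is asymptotically given by the Tracy-Widom law, with error $O(d^{-2/3})$ for even $d$.

The existing proof has two stages. The first shows that only the largest eigenvalue of a Wishart matrix matters, by locating both ends of the spectrum with the theorems of \citet{geman} and \citet{silverstein}. One could instead use the bounds of \citet{davidson}, which rest on Gordon's comparison inequality and Gaussian concentration. The second stage is the Tracy-Widom limit of \citet{johnstone}, with the rate obtained by \citet{ma}. Ma's proof uses a $2\times2$ matrix kernel, regularized determinants on weighted Hilbert spaces and Liouville-Green asymptotics.

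We simplify both stages. In the first, a change of signs in the Cholesky factor bounds the smallest eigenvalue by a copy of the largest, so no theorem on the lower edge is needed (Lemma \ref{lem:reduction}). For a reader who takes the Wishart limit as known, this half-page lemma is the whole proof of the limit statement.

We also prove the second stage (Theorem \ref{thm:edge}), because it carries most of the difficulty and because the published rate does not cover every case required. The square of the distribution function is a scalar Fredholm determinant built from two Laguerre functions. Up to $O(d^{-2/3})$ these functions are $\Ai$ and $\Ai+c\Ai'$, and the resulting kernel does not depend on $c$. This gives the rate, with no distinction between even and odd $d$. The results that we quote are classical exact identities and properties of the limiting law. No limit theorem for random matrices is among them.

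\section{Sketching}
\subsection{Subspace embeddings}
Let $\mat A$ have rank $d$. A Gaussian sketch of size $k$ is a $k\times n$ matrix $\mat S$ with independent $N(0,1/k)$ entries. We write $\|\cdot\|$ for the Euclidean and spectral norms.

\begin{definition}
The matrix $\mat S$ is an \emph{$\epsilon$-subspace embedding} for $\mat A$ if
$\bigl|\|\mat S\mat A\vect z\|^2-\|\mat A\vect z\|^2\bigr|\le\epsilon\|\mat A\vect z\|^2$ for every $\vect z\in\mathbb R^d$. The probability of this event is denoted by $\psi_{n,k,d}(\epsilon)$.
\end{definition}

\subsection{Operating characteristics}
Let the columns of $\mat U$ be an orthonormal basis for the column space of $\mat A$. The entries of $\mat S\mat U$ are independent $N(0,1/k)$ variables, so $\mat W=(\mat S\mat U)^\T\mat S\mat U\sim\text{Wishart}(k,\mat I_d/k)$. If $\lmin$ and $\lmax$ are its extreme eigenvalues, then
\[
\psi_{n,k,d}(\epsilon)=\Pr(\lmax\le1+\epsilon,\ \lmin\ge1-\epsilon).
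\]
The first inequality implies the second whenever $\lmin+\lmax\ge2$. Hence, for every $\epsilon>0$,
\begin{equation}\label{eq:sandwich}
0\le\Pr(\lmax\le1+\epsilon)-\psi_{n,k,d}(\epsilon)\le\Pr(\lmin+\lmax<2).
\end{equation}

\section{Gaussian sketch}
\subsection{Exact representations}
Suppose that $k\ge d$. Gram-Schmidt orthogonalization of the columns of $\mat S\mat U$ gives the Bartlett decomposition $\mat W=\mat T^\T\mat T$ \citep[Section 3.2]{muirhead}. Here $\mat T$ is upper triangular with independent entries, $\sqrt k\,T_{ii}\sim\chi_{k-i+1}$, and $T_{ij}\sim N(0,1/k)$ for $i<j$.

Let $\mat T'$ be obtained from $\mat T$ by reversing all signs above the diagonal. Then $\mat T'$ has the same law as $\mat T$, and $\mat T+\mat T'$ is diagonal with entries $2T_{ii}$. Every unit vector $\vect z$ therefore satisfies $\|\mat T\vect z\|+\|\mat T'\vect z\|\ge2\min_iT_{ii}$, and so
\begin{equation}\label{eq:reflection}
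\sqrt{\lmin}\ge2\min_iT_{ii}-\|\mat T'\|,\qquad \sqrt{\lmax}=\|\mat T\|.
\end{equation}
This bound on $\lmin$ is not sharp, but it suffices for \eqref{eq:sandwich}. The closest precedent known to us is \citet{silverstein}, who finds the exact lower edge by a reduction to bidiagonal form.

\subsection{Random matrix theory}
All limits are taken along a sequence with $d,k\to\infty$ and $d/k\to\alpha\in(0,1]$. Put $\bar k=k-1/2$, $\bar d=d-1/2$ and
\[
\mu=\frac{(\sqrt{\bar k}+\sqrt{\bar d})^2}{k},\qquad
\sigma=\frac{\sqrt{\bar k}+\sqrt{\bar d}}{k}\left(\frac1{\sqrt{\bar k}}+\frac1{\sqrt{\bar d}}\right)^{1/3}.
\]
Let $F_1$ be the orthogonal Tracy-Widom distribution function \citep{tw96}.

\begin{theorem}\label{thm:main}
For any sequence of $n\times d$ matrices of rank $d$, the embedding probability of the Gaussian sketch of size $k$ satisfies
\[
\sup_{\epsilon>0}\left|\psi_{n,k,d}(\epsilon)-F_1\left(\frac{1+\epsilon-\mu}{\sigma}\right)\right|=O(d^{-2/3}).
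\]
\end{theorem}

\begin{remark}
Theorem \ref{thm:main} contains both assertions of Theorem 1 of \citet{ahfock}, once two misprints there are corrected. Their rate is written with $\gamma$ in place of $\psi$. Their scaling constant has the cube root in the denominator, whereas their source, \citet[equation (4)]{ma}, has it as above. The second correction is necessary. For $k=\lfloor d/\alpha+d^{1/3}\rfloor$ and $\epsilon=(1+\sqrt\alpha)^2-1$, the ratio $(1+\epsilon-\mu)/\sigma$ tends to some $s_0>0$, so the embedding probability tends to $F_1(s_0)$. The misprinted constant has order $d^{-1/3}$ and would give $F_1(0)$.
\end{remark}

Inequalities \eqref{eq:sandwich} and \eqref{eq:reflection} reduce Theorem \ref{thm:main} to the following statement.

\begin{theorem}\label{thm:edge}
The largest eigenvalue of $\mat W\sim\mathrm{Wishart}(k,\mat I_d/k)$ satisfies
\[
\sup_{t\in\mathbb R}\bigl|\Pr(\lmax\le\mu+\sigma t)-F_1(t)\bigr|=O(d^{-2/3}).
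\]
\end{theorem}

Complete proofs of both theorems appear in the supplementary material below.

\citet[Theorem 1]{ma} obtains this rate, with an additional factor $e^{-t/2}$, when $k\ne d$, $\min(k,d)$ is even and $t$ is bounded below. In the embedding problem $k=d$ is allowed, and $(1+\epsilon-\mu)/\sigma$ can tend to $-\infty$ arbitrarily slowly even when $\epsilon$ is fixed. This is why we need the uniform statement. \citet{bornemann} gives higher-order expansions, which in the real case depend on additional hypotheses.

Several ingredients in our proof of Theorem \ref{thm:edge} are known. The scalar kernel comes from the work of \citet{forresterrains} and \citet[equations (2.6)--(2.7)]{forrester} on superimposed ensembles, and Forrester used it to simplify the Painlev\'e evaluation of $F_1$. We derive it directly, in a form suited to error bounds. The cancellation of terms of order $d^{-1/3}$ is the idea behind the rates of \citet{elkaroui}, \citet{johnstonema} and \citet{ma}. Contour integrals are a standard route to Airy asymptotics, used for complex Wishart matrices by \citet{bbp}.

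\section{Conclusion}
The embedding probability of a Gaussian sketch can be found without locating the lower edge of the Wishart spectrum, since a sign symmetry shows that the upper edge is the binding constraint. At the upper edge, the scalar kernel turns the cancellation behind the $O(d^{-2/3})$ rate into a one-line identity. The same argument covers odd dimensions, the case $k=d$ and all distortion factors.

\section*{Supplementary Material}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}
\renewcommand{\theequation}{S.\arabic{equation}}

Throughout, $d$ is sufficiently large. In estimates, $C$ and $c$ denote positive constants that depend only on $\alpha$ and may change between occurrences.

\subsection{Determinants}
We use the classical Fredholm series on $(s,\infty)$, written $\det(I-J)_s$, for continuous kernels with $|J(u,v)|\le\delta e^{-v}$ for some $\delta$. These are bounded kernels with respect to the finite measure $e^{-v}dv$. The determinant is multiplicative, and Hadamard's inequality gives
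\begin{equation}\label{eq:hadamard}
|\det(I-J)_s-1|\le\sum_{r\ge1}\frac{r^{r/2}}{r!}(\delta e^{-s})^r;
\end{equation}
see \citet[Section 3.4]{agz}.

For integrable functions $g_0,\dots,g_N$ on $(-\infty,t)$, let $y_i=\int g_i$ and $Q_{ij}=\iint\operatorname{sgn}(v-u)g_i(u)g_j(v)\,du\,dv$. The formula of \citet{debruijn} evaluates the integral of $\det[g_j(u_i)]$ over $u_0<\dots<u_N<t$. It is the Pfaffian of whichever of $\mat Q$ and
$\bigl(\begin{smallmatrix}\mat Q&\vect y\\-\vect y^\T&0\end{smallmatrix}\bigr)$
has even order. The other matrix is singular, and the two determinants sum to $\det(\mat Q+\vect y\vect y^\T)$. Thus, for either parity \citep[see also][]{cds},
\begin{equation}\label{eq:debruijn}
\left(\int_{u_0<\dots<u_N<t}\det[g_j(u_i)]\,d\vect u\right)^2
=\det\left[2\iint_{u<v<t}g_i(u)g_j(v)\,du\,dv\right].
\end{equation}

\subsection{The Tracy-Widom law}\label{sec:facts}
The Airy function satisfies $\Ai''(s)=s\Ai(s)$ and
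\begin{equation}\label{eq:airy}
(-1)^r\Ai^{(r)}(s)=\frac1{2\pi}\int_{\mathbb R}z^re^{z^3/3-sz}\,d\xi,\qquad z=2+i\xi.
\end{equation}
Here $|e^{z^3/3-sz}|=e^{8/3-2\xi^2-2s}$, so $|\Ai(s)|+|\Ai'(s)|\le Ce^{-2s}$. Let $q$ solve $q''=sq+2q^3$ with $q\sim\Ai$ at $+\infty$. By definition,
\[
F_1(s)^2=F_2(s)\exp\left(-\int_s^\infty q\right),\qquad F_2(s)=\exp\left(-\int_s^\infty(t-s)q(t)^2\,dt\right).
\]
For smooth functions $\phi,\chi$ that decay exponentially at $+\infty$, define the kernel
\[
L[\phi,\chi](u,v)=\frac12\int_0^\infty\bigl\{\phi(u+r)\chi(v+r)+\chi(u+r)\phi(v+r)\bigr\}\,dr
+\left(1-\frac12\int_u^\infty(\phi+\chi)\right)\phi(v).
\]
Adding $c\phi'$ to $\chi$ subtracts $c\phi(u)\phi(v)/2$ from the first term and adds it to the second. In particular,
\begin{equation}\label{eq:cancel}
L:=L[\Ai,\Ai]=L[\Ai,\Ai+c\Ai']\qquad\text{for every }c\in\mathbb R.
\end{equation}
Write the two terms of $L(u,v)$ as $K(u,v)+\Phi(u)\Ai(v)$, so that $K$ is the Airy kernel. We quote three facts about these limiting objects.

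\begin{itemize}
\item[(a)] $\det(I-K)_s=F_2(s)$ \citep{tw94}, and $\det(I-L)_s=F_1(s)^2$ (\citealp[Section 3.1]{forrester}; see also \citealp[equation (3)]{ferrarispohn}).
\item[(b)] The function $q$ is positive, and $q(s)\sim\sqrt{|s|/2}$ as $s\to-\infty$ \citep{hm}. Consequently $\log F_1(s)\sim-|s|^3/24$ as $s\to-\infty$, and $F_1'(s)=\frac12F_1(s)\{q(s)+\int_s^\infty q^2\}\le Ce^{-|s|}$ on $\mathbb R$.
\item[(c)] The norm $\lambda_0(s)$ of $K$ on $L^2(s,\infty)$ is less than one, and $\log(1-\lambda_0(s))\sim-\frac{2\sqrt2}{3}|s|^{3/2}$ as $s\to-\infty$ \citep[equation (1.5) and Corollary 1.7]{bothner}.
\end{itemize}
The asymptotic formula in (c) is used only to make the rate uniform in the left tail.

\subsection{Proof of Theorem \ref{thm:main}}
The following lemma is independent of the two preceding subsections.

\begin{lemma}\label{lem:reduction}
There is an $\eta>0$, depending only on $\alpha$, such that
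\[
\Pr(\lmin+\lmax<2)\le\Pr\bigl(|\sqrt{\lmax}-1-\sqrt\alpha|>\eta\bigr)+O(1/d).
\]
\end{lemma}

\begin{proof}
Put $u=\sqrt{1-\alpha}$ and $v=1+\sqrt\alpha$. If $v>\sqrt2$, take $\eta=v-\sqrt2$ and use $\lmin\ge0$. Otherwise $\alpha<1/4$, so $k\ge d$ and $2u>v$. Since $v-u>\sqrt\alpha$,
\[
(2u-v)^2+v^2=2u^2+2(v-u)^2>2.
\]
Choose $\eta>0$ with $2u-v-3\eta>0$ and $(2u-v-3\eta)^2+(v-\eta)^2\ge2$. By \eqref{eq:reflection}, we have $\lmin+\lmax\ge2$ unless
\[
\|\mat T\|<v-\eta,\qquad\|\mat T'\|>v+\eta\qquad\text{or}\qquad\min_iT_{ii}<u-\eta.
\]
As $\mat T$ and $\mat T'$ have the same law, the probabilities of the first two events sum to $\Pr(|\sqrt{\lmax}-v|>\eta)$. Each $T_{ii}^2$ has mean at least $1-d/k\to u^2$ and fourth central moment $O(k^{-2})$. Markov's inequality and a union bound show that the third event has probability $O(d/k^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
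We have $\mu\to(1+\sqrt\alpha)^2$ and $\sigma=O(d^{-2/3})$, and the tails of $F_1$ decay exponentially by (b). By Theorem \ref{thm:edge}, the bound in Lemma \ref{lem:reduction} is therefore $O(d^{-2/3})$. Insert it in \eqref{eq:sandwich} and apply Theorem \ref{thm:edge} at $t=(1+\epsilon-\mu)/\sigma$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:edge}}
Transposing $\sqrt k\,\mat S\mat U$ shows that the law of $k\lmax$ is symmetric in $k$ and $d$. So are $k\mu$ and $k\sigma$, and we may assume $k\ge d$. Set
\[
a=k-d,\quad N=d-1,\quad m=k\mu,\quad\rho=\sqrt{\bar k/\bar d},\quad h=\{\bar k(1+\rho)\}^{-1/3},\quad\ell=\log d,
\]
and $\tau=\sigma/\mu=(m\sqrt{\bar k\bar d})^{-1/3}=\rho h^2$. Thus $h$ has order $d^{-1/3}$. We work with
\[
G(s)=\Pr(\lmax\le\mu e^{\tau s}).
\]

Let $p_j$ be the orthonormal Laguerre polynomials for the weight $x^ae^{-x}$. Their explicit formula can be written as
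\begin{equation}\label{eq:laguerre}
p_j(x)=\sqrt{\frac{(j+a)!}{j!}}\;\frac{x^{-a}}{2\pi i}\oint e^{xw}(1-w)^jw^{-j-a}\,\frac{dw}{w},
\end{equation}
where the contour is a circle about zero. The leading coefficient is $\{j!(j+a)!\}^{-1/2}$. The functions
\[
g_j(u)=x^{(a+1)/2}e^{-x/2}p_j(x),\qquad x=e^u,
\]
are orthonormal on $\mathbb R$ and decay exponentially at both ends. Rescale them by putting
\[
f_j(s)=\frac{\tau}{b_j}\,g_j(\log m+\tau s),\qquad b_j=\sqrt{\frac{\omega_j\omega_{j+a}}2},\qquad\omega_j=\frac{\Gamma((j+1)/2)}{\Gamma(j/2+1)}.
\]

\begin{lemma}\label{lem:exact}
For every $s$, we have $G(s)^2=\det(I-L[f_N,f_{N-1}])_s$.
\end{lemma}

\begin{proof}
Put $c_j=\frac12\sqrt{j(j+a)}$. Comparing leading coefficients shows that $g_j'+c_{j+1}g_{j+1}$ lies in the span of $g_0,\dots,g_j$. Since $\int g_i'g_j=-\int g_ig_j'$,
\begin{equation}\label{eq:ladder}
g_j'=c_jg_{j-1}-c_{j+1}g_{j+1}.
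\end{equation}
Applying $\partial_u+\partial_v$ to $\sum_{j<N}g_j(u)g_j(v)$ therefore gives a telescoping sum. Integrating back,
\begin{equation}\label{eq:sum}
\sum_{j<N}g_j(u)g_j(v)=c_N\int_0^\infty\{g_N(u+r)g_{N-1}(v+r)+g_{N-1}(u+r)g_N(v+r)\}\,dr.
\end{equation}

Let $\Psi_0(u)=\int_{-\infty}^ug_0\big/\int_{\mathbb R}g_0$, $\beta_j=\int\Psi_0g_j$ and $\Psi_j=\Psi_0-\sum_{i<j}\beta_ig_i$. Then $\Psi_j$ has limits $0$ at $-\infty$ and $1$ at $+\infty$, is orthogonal to $g_0,\dots,g_{j-1}$, and satisfies $\int\Psi_jg_j=\beta_j$. For $j\ge1$, equation \eqref{eq:ladder} shows that $\Psi_j'$ is a combination of $g_0,\dots,g_j$ with last coefficient $c_j\beta_{j-1}$. For $i<j$ the coefficient of $g_i$ is $-\int\Psi_jg_i'=c_{i+1}\int\Psi_jg_{i+1}$. Hence
\begin{equation}\label{eq:psi}
\Psi_j'=c_j(\beta_jg_{j-1}+\beta_{j-1}g_j),\qquad c_j\beta_{j-1}\beta_j=\int\Psi_j\Psi_j'=\frac12.
\end{equation}
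The $b_j$ satisfy the same recursion, because $\omega_{j-1}\omega_j=2/j$. Moreover $\beta_0=\frac12\int g_0=2^{(a-1)/2}\Gamma(\frac{a+1}2)/\sqrt{a!}=b_0$ by the duplication formula. Thus $\beta_j=b_j$ for all $j$.

The eigenvalues of $k\mat W$ have density proportional to $\prod_ix_i^{(a-1)/2}e^{-x_i/2}\prod_{i<j}|x_i-x_j|$ \citep[Section 3.2]{muirhead}. Their ordered logarithms thus have density proportional to $\det[g_j(u_i)]_{i,j=0}^N$. Apply \eqref{eq:debruijn} with $t=\log m+\tau s$, and consider the $d$-dimensional space spanned by the inner integrals $v\mapsto\int_{-\infty}^vg_i$, $0\le i\le N$. By \eqref{eq:ladder} and \eqref{eq:psi} it contains
\[
e_0=g_0,\quad\dots,\quad e_{N-1}=g_{N-1},\quad e_N=\Psi_N/b_N.
\]
These functions satisfy $\int e_ig_j=\delta_{ij}$ for $i,j\le N$, so they form a basis. Changing to this basis gives
\[
G(s)^2=\det\left[\int_{-\infty}^te_ig_j\right]=\det\left[\delta_{ij}-\int_t^\infty e_ig_j\right],
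\]
where the constant factor is fixed by letting $t\to\infty$. This is the Fredholm determinant of the kernel $\sum_{j\le N}e_j(u)g_j(v)$ on $(t,\infty)$. Insert \eqref{eq:sum} and $\Psi_N(u)=1-\int_u^\infty\Psi_N'$, and substitute $u\mapsto\log m+\tau u$ in both arguments. By \eqref{eq:psi}, the kernel, multiplied by the Jacobian $\tau$, becomes $L[f_N,f_{N-1}]$.
\end{proof}

\begin{lemma}\label{lem:airy}
For $j\in\{N,N-1\}$ and $s\ge-\ell$,
\[
\bigl|f_j(s)-\Ai(s)-(N-j)(1+\rho)h\Ai'(s)\bigr|\le Ch^2e^{|s|-2s}.
\]
\end{lemma}

\begin{proof}
Put $\theta=N-j+1/2$ and $w_0=\rho/(1+\rho)$. The definitions give
\[
mw_0^2=\bar k,\quad m(1-w_0)^2=\bar d,\quad m(2w_0-1)=a,\quad mw_0\tau h=1,\quad a\tau^2=(\rho-1)h.
\]
With $x=me^{\tau s}$ and $w=w_0e^{-hz}$, let $H(s,z)=x^{(1-a)/2}e^{x(w-1/2)}(1-w)^jw^{-j-a}$. By \eqref{eq:laguerre},
\begin{equation}\label{eq:contour}
f_j(s)=\frac{\kappa}{2\pi}\int_{-\pi/h}^{\pi/h}\frac{H(s,2+i\xi)}{H(0,0)}\,d\xi,\qquad
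\kappa=\frac{\tau h}{b_j}\sqrt{\frac{(j+a)!}{j!}}\,H(0,0).
\end{equation}
Here $H(0,0)=\sqrt m\,e^{a/2}\bar d^{\,\bar d/2}\bar k^{-\bar k/2}\rho^\theta$. By Stirling's formula, up to factors $1+O(1/d)$, the square root in \eqref{eq:contour} is $e^{-a/2}\bar d^{\,-\bar d/2}\bar k^{\bar k/2}\rho^{1/2-\theta}$ and $b_j$ is $(\bar k\bar d)^{-1/4}$. Since $\tau h\sqrt{m\bar k}=1$, it follows that $\kappa=1+O(1/d)$.

Suppose first that $|s|\le\ell$, and let $z=2+i\xi$ with $|\xi|\le\ell$. The logarithm of $H(s,z)/H(0,0)$ is the sum of the following four terms, where $\simeq$ denotes equality up to $O(h^2(|s|+|z|)^5)$:
\begin{align*}
m(w-w_0)+\bar d\log\frac{1-w}{1-w_0}-\bar k\log\frac w{w_0}&\simeq\frac{z^3}3-h\frac{(1+\rho)z^4}4,\\
(x-m)(w-w_0)&\simeq-sz+h\frac{sz^2}2,\\
\frac a2(e^{\tau s}-1-\tau s)+\frac{\tau s}2&\simeq h\frac{(\rho-1)s^2}4,\\
\theta\log\frac{w}{\rho(1-w)}&\simeq-h\theta(1+\rho)z.
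\end{align*}
These are Taylor expansions. For the first, note that the $z$-derivative of the left side is
\[
\frac{hm(w-w_0)^2}{1-w}=\frac{h^{-2}(1-e^{-hz})^2}{1+\rho(1-e^{-hz})}.
\]
Let $P(s,z)$ be the sum of the four coefficients of $h$. As $h\ell^4\to0$,
\begin{equation}\label{eq:expansion}
H(s,z)/H(0,0)=e^{z^3/3-sz}\bigl\{1+hP(s,z)+O(h^2(|s|+|z|)^8)\bigr\}.
\end{equation}

To discard the rest of the circle, write $r=w_0e^{-2h}$ for its radius. From $|1-w|^2=(1-r)^2+2r(1-\cos h\xi)$ and $1+y\le e^y$ we obtain
\[
\frac{|H(s,2+i\xi)|}{H(s,2)}\le\exp\left\{-r(1-\cos h\xi)\left(x-\frac{\bar d}{(1-r)^2}\right)\right\}\le e^{-c\xi^2},\qquad|\xi|\le\pi/h.
\]
The last step uses $x-\bar d/(1-r)^2=m[e^{\tau s}-\{1+\rho(1-e^{-2h})\}^{-2}]\sim4\rho mh$ and $mh^3\ge c$. By \eqref{eq:expansion} at $z=2$, the range $|\xi|>\ell$ therefore contributes $O(h^2e^{-2s})$ to \eqref{eq:contour}. It contributes no more to the integral of $e^{z^3/3-sz}(1+hP)$ over $\xi\in\mathbb R$.

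Now integrate \eqref{eq:expansion}, using \eqref{eq:airy} and $\Ai^{(4)}=s^2\Ai+2\Ai'$. The leading term is $\Ai(s)$, the error is $O(h^2(1+|s|)^8e^{-2s})$, and the coefficient of $h$ is
\[
-\frac{1+\rho}4(s^2\Ai+2\Ai')+\frac{s^2}2\Ai+\frac{\rho-1}4s^2\Ai+\theta(1+\rho)\Ai'=(N-j)(1+\rho)\Ai'.
\]
This proves the lemma for $|s|\le\ell$.

For $s\ge\ell$, both $\Ai(s)$ and $\Ai'(s)$ are $O(h^2e^{-s})$, and the case just proved gives $|f_j(\ell)|\le Ch^2e^{-\ell}$. By Laguerre's differential equation, $y(s)=e^{-\tau s/2}f_j(s)$ satisfies $y''=Vy$, where
\[
V=\frac{\tau^2}4\{x^2-2(2j+a+1)x+a^2\}\ge\frac{\tau^2}4(x-m)\bigl(x-m+4\sqrt{\bar k\bar d}\bigr)\ge s\ge4.
\]
As $y(s)\to0$ at infinity, the maximum principle gives $|y(s)|\le|y(\ell)|e^{-2(s-\ell)}$. Hence $|f_j(s)|\le Ch^2e^{-s}$ for all $s\ge\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:edge}]
Let $s\ge-\ell$. We write $M$ for any quantity of the form $C\exp\{C\max(-s,0)^{3/2}\}$, with constants that may change between occurrences. Products of such quantities have the same form, and each satisfies $M\le C/F_1(s)$ by (b).

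Put $L_d=L[f_N,f_{N-1}]$. Lemma \ref{lem:airy} and the identity \eqref{eq:cancel} with $c=(1+\rho)h$ give
\begin{equation}\label{eq:kernel}
|L_d(u,v)-L(u,v)|\le h^2Me^{-v},\qquad u,v\ge s.
\end{equation}

We next bound $(I-L)^{-1}$ on the bounded continuous functions on $[s,\infty)$, with the supremum norm. By (c) and the monotonicity of $\lambda_0$, the $L^2$ operator norm of $(I-K)^{-1}$ is at most $M$. Since $|K(u,v)|\le Me^{-u-v}$, the operator $R=I+K+K(I-K)^{-1}K$ inverts $I-K$ on bounded continuous functions and has norm at most $M$ there. The rank-one formulas for the inverse and the determinant read
\[
(I-L)^{-1}\phi=R\phi+\frac{R\Phi}{D}\int_s^\infty\Ai\cdot R\phi,\qquad
D=1-\int_s^\infty\Ai\cdot R\Phi=\frac{\det(I-L)_s}{\det(I-K)_s}.
\]
By (a) and (b), $1/D=\exp(\int_s^\infty q)\le M$. As $\Phi$ is bounded, $(I-L)^{-1}$ has norm at most $M$.

It follows that $I-L_d=(I-L)(I-J)$, where the kernel of $J=(I-L)^{-1}(L_d-L)$ also obeys the bound in \eqref{eq:kernel}. By Lemma \ref{lem:exact} and (a), $G(s)^2/F_1(s)^2=\det(I-J)_s$.

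Define $s_*$ by $F_1(s_*)=h^2$. Then $s_*>-\ell$ by (b). For $s\ge s_*$ we have $h^2M\le Ch^2/F_1(s)\le C$, so \eqref{eq:hadamard} gives
\[
|G(s)-F_1(s)|\le F_1(s)\left|\frac{G(s)^2}{F_1(s)^2}-1\right|\le F_1(s)\,h^2M\le Ch^2.
\]

Finally, $G(s)=\Pr(\lmax\le\mu+\sigma t)$ for $t=(e^{\tau s}-1)/\tau$. If $s_*\le s\le\ell$, then $|t-s|\le\tau s^2\le1$, and (b) gives $|F_1(t)-F_1(s)|\le C\tau s^2e^{-|s|}\le Ch^2$. This proves the required bound on the corresponding interval of $t$. Both distribution functions are $O(h^2)$ at its left endpoint and $1-O(h^2)$ at its right endpoint. By monotonicity the bound holds on all of $\mathbb R$, and $h^2=O(d^{-2/3})$.
\end{proof}

\end{document}
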